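# OPTIMAL EFFICIENCY OF RATIONAL ITERATION FOR COSTLY FUNCTIONS WITH A LIPSCHITZ DERIVATIVE

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We seek the most efficient way to compute a simple zero of a real function $f$ when an arithmetic operation costs one unit, a value of $f$ costs $c_0$, and a value of $f'$ costs $c_1$. All rational iterations are admitted, with any number of evaluations. Order is measured over the functions with a Lipschitz derivative.

For every $c_0$ above an absolute constant and every $c_1\ge0$, we determine the optimal efficiency exactly, as a supremum over compositions of four elementary steps. If also $c_1\ge c_0/2$, it equals

$$\max\left(\frac{\log_2\frac{1+\sqrt5}{2}}{c_0+4},\ \frac{\log_2\frac{3+\sqrt{17}}{2}}{2c_0+c_1+8}\right).$$

The first term is the efficiency of the secant method. For the same $c_0$, Newton iteration is optimal when $c_1\le2\log_2c_0-6$ and is not optimal when $c_1\ge2\log_2c_0+4$.

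## 1. INTRODUCTION

Kung and Traub [74b] measure an iteration $\varphi$ of order $p(\varphi)$ by

$$e(\varphi)=\frac{\log_2p(\varphi)}{\operatorname{cost}(\varphi)},\tag{1.1}$$

where the cost includes both evaluations and arithmetic. Their aim is to find the largest possible efficiency and an iteration which has it. Kung and Traub [73] achieve this for rational iterations without memory that make two evaluations. The answer is the larger of $1/(c_0+c_1+2)$ and $1/(2c_0+5)$, attained by the iterations of Newton and Steffensen.

When only evaluations are counted, much more is known. Colbrook [26] has proved the conjecture of Kung and Traub [74a] that $n$ evaluations give order at most $2^{n-1}$ on analytic functions. Earlier bounds are due to Brent, Winograd and Wolfe [73] and Woźniakowski [75], and Micchelli and Miranker [75] study optimal search under bounds on a derivative. On the arithmetic side, Paterson [72] and Kung [73] bound the order in terms of the number of multiplications when the zero is a given algebraic number. We know of no earlier exact optimum of (1.1) with the number of evaluations unrestricted. The difficulty is that a long computation can share intermediate results between steps, so operation counts for single steps cannot simply be added.

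We find this optimum when order is measured over the functions with a Lipschitz derivative, which is the usual hypothesis in convergence theorems for the Newton and secant methods. Let $E$ be the supremum of (1.1), and suppose that $c_0$ exceeds an absolute constant. Theorem 5.1 shows that, for every $c_1$, the value $E$ is approached by compositions of four steps: a chord step, a secant step, a new derivative at the current point, and a step with a derivative taken at a predicted point.

Theorem 5.2 evaluates the supremum when $c_1\ge c_0/2$:

$$E=\max\left(\frac{\log_2\tau}{c_0+4},\ \frac{\log_2\rho}{2c_0+c_1+8}\right),\qquad\tau=\frac{1+\sqrt5}2,\quad\rho=\frac{3+\sqrt{17}}2.\tag{1.2}$$

In particular, the secant method is then optimal, down to its four arithmetic operations per step, whenever $c_1\ge0.64(c_0+4)$.

The classical comparison of the Newton and secant methods prefers Newton iteration up to $c_1\approx0.44\,c_0$ (Jeeves [58]; see also Traub [64]). Against all iterations its range is far smaller. Theorem 5.3 shows that it is optimal only up to $c_1=2\log_2c_0+O(1)$.

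The results have three limitations.

1. If order is required only on analytic functions, higher efficiencies are possible, and we do not determine the optimum for that class.
2. The lower bound on $c_0$ supplied by the proof is large, and we have not tried to reduce it.
3. Between the ranges of Theorems 5.2 and 5.3, our formula for $E$ is a supremum and not a closed expression.

Section 2 gives the definitions and the four steps, and Section 3 describes the argument. Section 4 proves the lower bounds on arithmetic. Section 5 derives the optimal efficiency from them.

## 2. BASIC CONCEPTS

Let $D$ be the class of real functions $f$ which are defined on an open interval $I_f$, have a Lipschitz derivative there, and have a specified simple zero $\alpha\in I_f$.

A *rational iteration* $\varphi$ is a finite computation tree with input $x$. The available quantities are $x$, real constants, and earlier results. An instruction applies one of $+,-,\times,\div$ to available quantities, evaluates $f$ or $f'$ at one, or branches on the sign of one. Each leaf returns an available quantity $\varphi(f)(x)$. For every $f\in D$ and all $x$ near $\alpha$, the computation must avoid division by zero and evaluate only within $I_f$.

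The *order* $p(\varphi)$ is the supremum of the $p$ such that

$$\varphi(f)(x)-\alpha=O(|x-\alpha|^p)\qquad\text{for every }f\in D.$$

The constant may depend on $f$. We consider iterations with $p(\varphi)>1$.

An arithmetic operation costs $1$, a value of $f$ costs $c_0>0$, and a value of $f'$ costs $c_1\ge0$. Branching is free. The cost of $\varphi$ is the largest cost of a path, and $E=\sup_\varphi e(\varphi)$.

Methods with memory are covered as well, since $k$ steps of such a method, together with its starting procedure, form a rational iteration. If their order is at least a constant times $q^k$, then $\log_2q$ divided by the cost of a step is at most $E$. We call the method optimal when equality holds.

The four steps act on a point $z$, the value $y=f(z)$, and a slope $d$. Put $\epsilon=|x-\alpha|$ and suppose that

$$z-\alpha=O(\epsilon^P),\qquad d-f'(\alpha)=O(\epsilon^Q),\qquad1\le Q\le P.$$

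| Step | Computation | Cost $t$ | New $(P,Q)$ |
|---|---|---|---|
| $\mathsf C$ (chord) | $h\leftarrow y/d,\ \ z\leftarrow z-h,\ \ y\leftarrow f(z)$ | $c_0+2$ | $(P+Q,\ Q)$ |
| $\mathsf S$ (secant) | $\mathsf C$, then $d\leftarrow(y_{\rm old}-y)/h$ | $c_0+4$ | $(P+Q,\ P)$ |
| $\mathsf R$ (refresh) | $d\leftarrow f'(z)$ | $c_1$ | $(P,\ P)$ |
| $\mathsf L$ (look-ahead) | $d\leftarrow f'(z-y/d)$, then $\mathsf C$ | $c_0+c_1+4$ | $(2P,\ P+Q)$ |

If $y=0$ occurs, we stop and return $z$. The last column follows from the mean value theorem and the estimate

$$z-y/d-\alpha=O\big(|z-\alpha|\,(|z-\alpha|+|d-f'(\alpha)|)\big).$$

The first three steps are classical (Traub [64]). Derivatives at predicted points occur in the methods of King [72] and Werner [79], who use a predicted midpoint.

A *word* $w$ is a sequence of steps, read from left to right. We write $t(w)$ for its cost, $w(P,Q)$ for the linear map given by the table, and $p_w$ for the first coordinate of $w(1,1)$. Suppose $p_w>1$. Begin with $z=x$, $y=f(x)$, $d=f'(x)$, carry out $w$, and return the last point without evaluating $f$ there. This shows that

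$$E\ge\frac{\log_2p_w}{t(w)+c_1}.\tag{2.1}$$

The word $\mathsf C$ gives Newton iteration, and the words $\mathsf S^k$ give the secant method.

## 3. OUTLINE OF THE PROOF OF OPTIMAL EFFICIENCY

We run an arbitrary iteration on a function which is linear at each distance scale from its zero, with independent coefficients on different scales. Every quantity computed is then a rational function of the initial error. Derivations of the resulting field describe changes of $f$ which the evaluations made so far cannot detect.

This is an algebraic form of the perturbation arguments of Brent, Winograd and Wolfe [73] and Woźniakowski [75]. The bound on accuracy which it gives (Lemma 4.4) is of a familiar kind. Its use here is to count arithmetic.

We divide the computation into rounds, one for each value of $f$. A round which improves on all earlier information needs two operations (Lemma 4.5). If it also improves sufficiently on the chord method, its next point must reproduce the second derivative of the secant formula with respect to the newest value. A count of parameters, in the manner of Belaga [58], then forces three operations (Lemma 4.7).

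Three operations do suffice if suitable coefficients are already available. The main step, Lemma 4.8, shows that one such coefficient costs an additional operation in the preceding round, however that round is organized.

In Section 5 we compare the rounds with the letters of a word by means of a potential function. Rounds which are nearly optimal are covered by the operation counts. Every other round loses a fixed amount of potential, and for large $c_0$ this outweighs the arithmetic it might save.

## 4. ORDER AND ARITHMETIC COST

Fix $\varphi$, and let $k_0$ be the field generated over $\mathbb Q$ by its constants. Choose real numbers $\alpha,m,\xi_j,\eta_j$ $(j\ge1)$ algebraically independent over $k_0$. Let $K$ be the field generated over $k_0$ by these numbers and an indeterminate $\epsilon$.

For $u\in K$, let $v(u)$ be its order of vanishing at $\epsilon=0$. We write $u=O(\epsilon^k)$ if $v(u)\ge k$, and $u\sim u_1$ if $v(u/u_1-1)>0$. The *accuracy* of $u$ is $\operatorname{acc}u=v(u-\alpha)$. The accuracy of an evaluation is that of its point. Put

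$$m_j=m+\xi_j\epsilon^j,\qquad r_j=\alpha+\eta_j\epsilon^{2j},\qquad m_\infty=m,\quad r_\infty=\alpha.$$

The *test run* starts from $x=\alpha+\epsilon$ and decides signs as for small positive $\epsilon$. At a point $z$ of accuracy $j\ge1$ it uses the values

$$f(z)=m_j(z-r_j),\qquad f'(z)=m_j.\tag{4.1}$$

Thus $v(f(z))=j$ and $f'(z)\sim m$.

**Lemma 4.1**

The test run never divides by zero or evaluates at a point of accuracy less than $1$. Its output has accuracy at least $p(\varphi)$.

**Proof**

Follow the run to its end or to its first forbidden instruction. There is an $H$ such that, for small $\epsilon$, each evaluation point of finite accuracy $j\ge1$ satisfies $\epsilon^j/H<|z-\alpha|<H\epsilon^j$. Take a smooth $\chi$ with compact support in $\mathbb R\setminus\{0\}$ and with $\chi(s)=1$ for $1/H\le|s|\le H$. Summing over the accuracies which occur, put

$$g_\epsilon(z)=\sum_j\chi\left(\frac{z-\alpha}{\epsilon^j}\right)\big[m_j(z-r_j)-m(z-\alpha)\big].$$

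On the support of the $j$th term, the bracket is bounded by a constant times $\epsilon^{2j}$, and its derivative by a constant times $\epsilon^j$. Hence $g_\epsilon/(z-\alpha)^2$, $g_\epsilon'/(z-\alpha)$ and $g_\epsilon''$ are bounded uniformly in $\epsilon$.

Let $\epsilon_k\to0$ so quickly that all the supports are disjoint. Then $f(z)=m(z-\alpha)+\sum_kg_{\epsilon_k}(z)$ belongs to $D$, as does its restriction to any interval about $\alpha$. For large $k$, the real computation from $\alpha+\epsilon_k$ is the test run with $\epsilon=\epsilon_k$. Both assertions now follow from the definitions. ■

We discard the branch instructions and regard the test run as a straight-line program over $K$. Constants and values of $f$ or $f'$ have accuracy $0$. Every evaluation point is therefore $x$ or the result of an arithmetic operation.

Call a derivation $\partial$ of $K$ over $k_0$ *bounded* if $v(\partial u)\ge v(u)$ for all $u$. By the product and quotient rules, this holds if $v(\partial\epsilon)\ge1$ and the images of $\alpha,m,\xi_j,\eta_j$ have $v\ge0$. We say that $\partial$ *kills* $u$ if $\partial u=0$.

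**Lemma 4.2**

Let $s\ge0$, $v(\mu)\ge s$ and $v(\nu)\ge\max(1,2s)$. There is a bounded derivation with $\partial x=0$, $\partial m=\mu$, $\partial\alpha=\nu$, and

$$(\partial m_j,\partial r_j)=(0,0)\quad(j\le s),\qquad(\partial m_j,\partial r_j)=(\mu,\nu)\quad(j>s).$$

**Proof**

Put $\partial\epsilon=-\nu$ and

$$\partial\xi_j=\frac{\partial m_j-\mu}{\epsilon^j}+\frac{j\xi_j\nu}{\epsilon},\qquad\partial\eta_j=\frac{\partial r_j-\nu}{\epsilon^{2j}}+\frac{2j\eta_j\nu}{\epsilon}.$$

These have $v\ge0$ and give the required values. ■

If $\partial z=0$ and $\operatorname{acc}z=j$, this derivation kills $f(z)$ and $f'(z)$ when $j\le s$. When $j>s$,

$$\partial f(z)=\mu(z-r_j)-m_j\nu,\qquad\partial f'(z)=\mu.\tag{4.2}$$

The statements about $f'(z)$ hold even if $\partial z\ne0$.

**Lemma 4.3**

Let $\partial$ be as in Lemma 4.2, with $\nu\ne0$ and with $\mu=0$ or $v(\mu)<v(\nu)$. Suppose $u$ results from one arithmetic operation, and each operand is of one of the following kinds:

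(i) an element killed by $\partial$;

(ii) a value of $f'$;

(iii) one fixed value $y$ of $f$ with $\partial y\sim-m\nu$.

Then $\operatorname{acc}u\le v(\nu)$.

**Proof**

Otherwise $u\sim\alpha$ and, by boundedness, $\partial u\sim\nu$. In particular, the operands are not both killed. If both are of kinds (ii) or (iii), the value of $u$ at $\epsilon=0$ is infinite or belongs to $\mathbb Q(m)$, so it is not $\alpha$.

Hence one operand is killed and the other, say $g$, is of kind (ii) or (iii). Then $\partial u=\pm\partial g$ or $\partial u=\pm u\,\partial g/g$. In case (ii), either $\partial u=0$ or $v(\partial u)=v(\mu)<v(\nu)$. In case (iii), either $\partial u\sim\pm m\nu$ or $v(\partial u)=v(\nu)-v(y)<v(\nu)$. Each possibility contradicts $\partial u\sim\nu$. ■

Our first consequence needs no assumption on the costs.

**Theorem 4.1**

A rational iteration of order $p$ on $D$ performs at least $2\lceil\log_2p\rceil$ arithmetic operations on some path, however many evaluations it makes. Repeated Newton steps reach order at least $p$ with this number.

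**Proof**

Let $g_0=x$, and let $g_k$ be the result of the $k$th operation in the test run. We show by induction that $\operatorname{acc}g_k\le B_k=2^{\lfloor k/2\rfloor}$.

Use Lemma 4.2 with $\mu=0$, $\nu=\epsilon^{B_k}$ and $s=B_k/2$, taking $s=0$ if $k=1$. The derivation kills all evaluations at $g_0,\dots,g_{k-2}$, and hence $g_0,\dots,g_{k-1}$. It also kills all values of $f'$. The only other possible operand of $g_k$, apart from constants, is $y=f(g_{k-1})$. Either $y$ is killed or $\partial y\sim-m\nu$. Lemma 4.3 completes the induction, and Lemma 4.1 gives the bound. The last assertion follows from the table. ■

We now arrange the test run in rounds. Delete all instructions on which the output does not depend. Let $y_i=f(z_i)$, $1\le i\le n$, be the remaining evaluations of $f$ in their original order, and let $z_{n+1}$ be the output.

Postpone each evaluation of $f'$ until after $y_i$, where $i\ge0$ is least such that $z_{i+1}$ depends on it. Keep the original order among the evaluations with the same $i$. Then place each arithmetic operation as early as the evaluations on which it depends allow. All dependencies are respected.

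*Round $i$* extends from $y_i$ up to, but not including, $y_{i+1}$. We use the following notation.

- $k_i$ is the number of evaluations of $f'$ in the round. The point $z_{i+1}$ depends on all of them.
- $Z_i$ is the point of the next evaluation after $y_i$, so that $Z_i=z_{i+1}$ if $k_i=0$. We put $A_i=\operatorname{acc}Z_i$.
- A quantity is *old* in round $i$ if it is available before $y_i$.

Every arithmetic operation in a round has at least one operand which is not old.

At any moment, list the evaluations made so far and add $f(x)$ and $f'(x)$ to the list. Let $P$ be the greatest accuracy of an evaluation of $f$ in the list. Remove one such evaluation, and let $Q$ be the greatest accuracy remaining. Put $W=P+\min(P,Q)$. None of $P,Q,W$ decreases during the run.

**Lemma 4.4**

At any moment there is a derivation satisfying the hypotheses of Lemma 4.3 which kills $x$ and all values evaluated so far, and for which

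$$v(\nu)=W,\qquad v(\mu)\ge W-P.$$

If $\partial z=0$ and $\operatorname{acc}z>P$, then $\partial f(z)\sim-m\nu$. Every quantity available before the next evaluation has accuracy at most $W$.

**Proof**

If $Q\ge P$, take $s=P$, $\mu=0$ and $\nu=\epsilon^{2P}$. If $Q<P$, only one evaluation has accuracy greater than $Q$, namely a value $f(\bar z)$ with $\operatorname{acc}\bar z=P$. In that case take

$$s=Q,\qquad\mu=\epsilon^Q,\qquad\nu=\mu(\bar z-r_P)/m_P.$$

In both cases, (4.2) and induction along the program give the assertions about $\partial$. If $\partial u=0$, then $\operatorname{acc}u\le v(\partial(u-\alpha))=W$. This also shows inductively that $P$ and $Q$ are finite. ■

Let $W_i$ be the value of $W$ just before $y_i$, and let $P_i,Q_i$ be the values of $P,Q$ just after it. When $P$ increases it at most doubles, and $Q$ becomes at least the former $P$. Together with Lemma 4.4 this gives

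$$\Delta_i:=W_i-P_i\ge0,\qquad P_i/2\le Q_i\le W_i,\qquad A_i\le P_i+Q_i.\tag{4.3}$$

Let $\partial_i$ be the derivation of Lemma 4.4 just before $y_i$. If $P_i>P_{i-1}$, then $v(y_i)=\operatorname{acc}z_i=P_i$ and $v(\partial_iy_i)=W_i$.

**Lemma 4.5**

Suppose $P_i>P_{i-1}$ and $\operatorname{acc}z_{i+1}>W_i$. Then round $i$ contains at least two arithmetic operations. If also $k_i=1$ and $A_i>W_i$, it contains at least two before the evaluation of $f'$ and at least two after it.

**Proof**

Old quantities have accuracy at most $W_i$. By Lemma 4.3, applied to $\partial_i$, so does the first arithmetic result of the round. This proves everything except the count after $d=f'(Z_i)$.

If at most one operation follows $d$, then $z_{i+1}$ is its result, since $z_{i+1}$ depends on $d$. One operand is $d$, and since $z_{i+1}\sim\alpha$ the other precedes $d$. Use Lemma 4.2 with $s=W_i$, $\mu=\epsilon^{W_i}$ and $\nu=0$. This derivation kills everything preceding $d$, while $\partial d=\mu$. Hence $v(\partial(z_{i+1}-\alpha))=W_i$, contradicting $\operatorname{acc}z_{i+1}>W_i$. ■

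Call an operation of a round *simple* if one operand is old. As a function of the other operand $u$, it is either additive ($\pm u\pm b$) or multiplicative ($bu$, $u/b$, $b/u$). A nonconstant composition of such maps is a Möbius transformation.

**Lemma 4.6**

Let $M$ be a nonconstant composition of simple operations, and suppose neither $M(0)$ nor $M(\infty)$ lies in $\{0,\infty\}$. Then the composition has at least three operations. If it has exactly three, the first and last are additive and the middle one is $u\mapsto b/u$.

**Proof**

Multiplicative operations permute $\{0,\infty\}$, and additive operations fix $\infty$. Unless two additive operations are separated by a multiplicative one, $M$ therefore sends $0$ or $\infty$ into $\{0,\infty\}$. Without an operation $b/u$, it fixes $\infty$. ■

To check the hypothesis we use the following identities. They hold for any Möbius transformation at a point $u$ where $\kappa$ is finite and different from $0$ and $-1$:

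$$M(\infty)=M(u)-\frac{uM'(u)}{\kappa},\qquad M(0)=M(u)-\frac{uM'(u)}{1+\kappa},\qquad\kappa=\frac{uM''(u)}{2M'(u)}.\tag{4.4}$$

Call round $i\ge3$ *tight* if $k_{i-1}=0$, $P_i>P_{i-1}>P_{i-2}$, and

$$\pi_i:=A_i-P_{i-1}-2Q_{i-1}>\max(\Delta_i,\,2\Delta_{i-1}).\tag{4.5}$$

The number $\pi_i$ is the gain of $Z_i$ over two chord steps. Let $G_i$ be the set of arithmetic operations of round $i$ on which $Z_i$ depends, including the one which produces it. A tight round is *short* if $|G_i|=3$.

In a tight round $Q_i=\max(P_{i-1},Q_{i-1})$ and $P_i\le P_{i-1}+Q_{i-1}$. By (4.3), $\pi_i>0$ then forces $Q_{i-1}<P_{i-1}$. Consequently

$$W_i=P_{i-1}+Q_{i-1},\quad Q_i=P_{i-1},\quad\pi_i\le P_{i-1}-Q_{i-1}-\Delta_i\le Q_{i-1}-\Delta_i=P_i-P_{i-1}.\tag{4.6}$$

**Lemma 4.7**

If round $i$ is tight, $G_i$ contains at least three simple operations. If it is short, some quantity $b$ which is old in round $i$ satisfies

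$$b=\pm\frac{y_{i-1}^2}{m}\big(1+O(\epsilon^{\pi_i})\big).\tag{4.7}$$

**Proof**

Write $y=y_i$, $\bar y=y_{i-1}$, $Z=Z_i$, $\pi=\pi_i$ and $h=z_i-z_{i-1}$. Put $u'=\partial_iu/\partial_iy$. This derivation kills the old quantities and satisfies

$$y'=1,\qquad v(u')\ge v(u)-W_i.\tag{4.8}$$

Consider the secant point

$$Y=z_i-\frac{hy}{y-\bar y}=z_{i-1}-\frac{h\bar y}{y-\bar y}.$$

By (4.1), $(y-\bar y)/h=m+O(\epsilon^{P_{i-1}})$. Thus $\operatorname{acc}Y\ge P_i+P_{i-1}\ge A_i$, and $v(Z-Y)\ge A_i$. From (4.6) and (4.8),

$$v(Z'-Y')\ge\pi+Q_{i-1},\qquad v(Z''-Y'')\ge\pi-P_{i-1}.$$

We have $Y'=h\bar y/(y-\bar y)^2$ and $Y''=-2h\bar y/(y-\bar y)^3$. By (4.6), $y/\bar y=O(\epsilon^\pi)$ and $h=-(\bar y/m)(1+O(\epsilon^\pi))$. Therefore

$$Z=\alpha\big(1+O(\epsilon^\pi)\big),\qquad Z'=-\frac{1+O(\epsilon^\pi)}m,\qquad Z''=-\frac{2\big(1+O(\epsilon^\pi)\big)}{m\bar y}.\tag{4.9}$$

Form the matrix with entries $\delta u/u$. Its columns correspond to $u=Z,Z',Z'',y$, and its rows to the bounded derivations

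$$\delta=\frac{\partial}{\partial\alpha},\quad\frac{\partial}{\partial m},\quad\epsilon\frac{\partial}{\partial\epsilon},\quad\partial_i.$$

All entries have $v\ge0$. By (4.9), the upper left $3\times3$ block at $\epsilon=0$ is triangular with diagonal $1/\alpha,\,-1/m,\,-P_{i-1}$.

In the last row, the first three entries are $O(\epsilon^\pi)$. This is because $\partial_i\bar y=0$, while $\partial_i\alpha$ and $\partial_im$ have $v\ge Q_{i-1}\ge\pi$. The last entry has $v=\Delta_i<\pi$. So the determinant has $v=\Delta_i$ and is not zero.

If $G_i$ had at most two simple operations, then $Z,Z',Z'',y$ would all lie in a field $\mathbb Q(y,b_1,b_2)$ with $b_1,b_2$ old. By the chain rule the matrix would have rank at most three. This proves the first assertion.

If the round is short, $Z=M(y)$ for a composition $M$ of three simple operations. In (4.4) we have $\kappa\sim y/\bar y$ and $yM'(y)\sim-y/m$. Hence $M(0)\sim\alpha$ and $M(\infty)\sim\alpha$. By Lemma 4.6,

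$$Z=M(\infty)\pm\frac b{y-q},$$

where $b$ is old and $M(\infty),q$ are killed by $\partial_i$. It follows that $\pm b=-4(Z')^3/(Z'')^2$, and (4.9) gives (4.7). ■

**Lemma 4.8**

Suppose round $i+1$ is short. Then round $i$ contains at least three arithmetic operations. It contains at least four if it is short, and at least five if it is tight but not short.

**Proof**

Here $k_i=0$ and $P_i>P_{i-1}$. Put $y=y_i$, $Z=Z_i=z_{i+1}$ and $\pi=\pi_{i+1}$. Again write $u'=\partial_iu/\partial_iy$, so that (4.8) holds. Lemma 4.7 supplies a quantity available by the end of round $i$ of the form

$$b=\beta y^2,\qquad\beta=\pm\frac{1+O(\epsilon^\pi)}m.$$

By Lemma 4.4 and by (4.6) for round $i+1$,

$$v(\partial_im)\ge W_i-P_{i-1}\ge P_i-Q_i\ge\pi.$$

So $v(\partial_i\beta)\ge\pi$. This gives $v(y\beta')\ge\pi-\Delta_i$ and $v(y^2\beta'')\ge\pi-2\Delta_i$. Both bounds are positive by (4.5), and hence

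$$b'\sim2\beta y,\qquad b''\sim2\beta.\tag{4.10}$$

In particular, $b$ is neither old nor equal to $y$.

Let $g$ be the first arithmetic result of round $i$. Then $g'\in\{0,\pm1,2\}$, or $yg'/g=\pm1$, or $g=y^2$. Hence $g\ne b$. Also, by (4.6),

$$\operatorname{acc}Z=P_{i+1}\ge P_i+\pi>W_i.$$

So $Z$ is computed in round $i$, and $g\ne Z$ by Lemma 4.3. Thus $g,b,Z$ are three distinct results of the round.

Now let round $i$ be tight. If $|G_i|\ge5$ there is nothing more to prove. It suffices to show that, when $|G_i|\le4$, the operation producing $b$ is not in $G_i$. Suppose that it is. Let $G\subset G_i$ consist of the operations of the round on which $b$ depends, including its own. We have just seen that $|G|\ge2$. By Lemma 4.7, at most one operation in $G_i$ is not simple.

*Case 1: all operations in $G_i\setminus G$ are simple.*

Since $Z$ depends on $b$, we have $Z=M(b)$ for a composition $M$ of at most two simple operations. By (4.9), $v(Z''/Z')=-P_{i-1}>v(1/y)$. The chain rule and (4.10) give, at $u=b$,

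$$\kappa=\frac b{2b'}\left(\frac{Z''}{Z'}-\frac{b''}{b'}\right)\sim-\frac14,\qquad bM'(b)=\frac{bZ'}{b'}\sim-\frac y{2m}.$$

By (4.4), $M(0)\sim\alpha$ and $M(\infty)\sim\alpha$. This contradicts Lemma 4.6.

*Case 2: some operation in $G_i\setminus G$ is not simple.*

Then all operations in $G$ are simple, and $b=M(y)$ for a composition of at most three of them. At $u=y$, (4.10) gives $\kappa\sim1/2$ and $yM'(y)\sim2b$. Hence $M(\infty)\sim-3b$ and $M(0)\sim-b/3$.

By Lemma 4.6, $|G|=3$. With $q$ the pole of $M$, the three results are, up to sign,

$$y-q=-y/\kappa\sim-2y,\qquad b-M(\infty)\sim4b,\qquad b.$$

The one remaining operation produces $Z$ and is not simple. Its operands are therefore among $y$ and these three results. All of them vanish at $\epsilon=0$, and any two which vanish to the same order have a ratio with a rational limit. So the value of $Z$ at $\epsilon=0$ is rational or infinite, whereas it must be $\alpha$. ■

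## 5. OPTIMAL EFFICIENCY

A word is *reduced* if it is a concatenation, possibly empty, of the blocks

$$\mathsf S,\quad\mathsf L,\quad\mathsf R,\quad\mathsf{RC},\quad\mathsf{CR},\quad\mathsf{CL},\quad\mathsf{CRC}.$$

Let $\lambda$ be the supremum of the right side of (2.1) over reduced words with $p_w>1$. A step which changes $P$ at most doubles it and costs more than $c_0$. Hence $0<\lambda\le1/c_0$.

For a reduced word $w$, let $\Lambda_w(P,Q)=aP+bQ$ be the first coordinate of $w(P,Q)$. Then

$$0\le b\le2a.\tag{5.1}$$

Indeed, prefixing $\mathsf S$, $\mathsf L$ or $\mathsf{CL}$ to a word changes $(a,b)$ to $(a+b,a)$, $(2a+b,b)$ or $(2a+b,2a+2b)$, respectively. A word beginning with $\mathsf R$ has $b=0$, and one beginning with $\mathsf{CR}$ has $b=a$.

For a pair $u$ of positive numbers define

$$\Psi(u)=\sup_{w\text{ reduced}}\big(\log_2\Lambda_w(u)-\lambda t(w)\big).$$

This function is nondecreasing in each coordinate. For $\theta>0$ and reduced $w$ it satisfies

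$$\Psi(\theta u)=\Psi(u)+\log_2\theta,\qquad\Psi(P,Q)\ge\log_2P,\qquad\Psi(1,1)\le\lambda c_1,$$

$$\Psi(w(u))\le\Psi(u)+\lambda t(w).\tag{5.2}$$

In particular it is finite. By (5.1),

$$P\le\bar P\ \text{ and }\ P+2Q\le\bar P+2\bar Q\quad\Longrightarrow\quad\Psi(P,Q)\le\Psi(\bar P,\bar Q).\tag{5.3}$$

Return to the test run and put $u_i=(W_i,Q_i)$. For $1\le i<n$, let $X_i$ be the reduced word $\mathsf S$, $\mathsf L$ or $\mathsf{RCR}$ according as $k_i=0$, $k_i=1$ or $k_i\ge2$. In these three cases $u_{i+1}$ is bounded, coordinate by coordinate, by

$$\big(P_i+Q_i,\ \max(P_i,Q_i)\big),\qquad\big(2P_i,\ \max(P_i,Q_i,A_i)\big),\qquad(2P_i,\ 2P_i).\tag{5.4}$$

By (4.3) it follows that $u_{i+1}\le X_i(u_i)-(\Delta_i,0)$. Define the *loss* of round $i$ by

$$\ell_i=\Psi(u_i)+\lambda t(X_i)-\Psi(u_{i+1}).$$

Put $\delta_i=\Lambda_{X_i}(u_i)-W_{i+1}\ge\Delta_i$. Both coordinates of $X_i(u_i)$ are at most $2W_i$, so (5.1) gives

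$$\Lambda_w(u_{i+1})\le\left(1-\frac{\delta_i}{6W_i}\right)\Lambda_w(X_i(u_i))$$

for all reduced $w$. Using (5.2), we obtain

$$0\le\Delta_i\le\delta_i\le6W_i\ell_i.\tag{5.5}$$

Let $\gamma>0$. Call round $i$ *regular* if $3\le i\le n-2$ and $\ell_j<\gamma$ for $i-2\le j\le i+1$.

**Lemma 5.1**

There is an absolute constant $\gamma>0$ such that every regular round $i$ has the following properties.

1. $P_{i-2}<P_{i-1}<P_i$ and $\operatorname{acc}z_{i+1}>W_i$.
2. If $k_{i-1}=k_i=0$, then round $i$ is tight.

**Proof**

In this proof $\approx$ denotes equality, in each coordinate, up to a factor $1+O(\gamma)$. All implied constants are absolute.

For $i-2\le j\le i$, (5.5) and (4.3) give $P_j\approx W_j$ and

$$P_{j+1}\approx W_{j+1}\approx\Lambda_{X_j}(u_j)\ge W_j+Q_j\ge W_j+P_j/2.$$

For small $\gamma$ it follows that $P_{j+1}>1.4\,W_j$. This proves the first assertion.

Suppose that $k_{i-1}=k_i=0$ but round $i$ is not tight. Measure all accuracies in units of $P_{i-1}$, which changes $\Psi$ only by an additive constant, and put $\sigma=Q_{i-1}$. Then

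$$u_{i-1}\approx(1,\sigma),\qquad u_i\approx(1+\sigma,1),\qquad u_{i+1}\approx(2+\sigma,1+\sigma).$$

Since $A_i=P_{i+1}$, we have $\pi_i=1-\sigma+O(\gamma)$. The failure of (4.5), together with $\sigma\le W_{i-1}$, gives $\sigma\approx1$. Thus $u_i\approx(2,1)$ and $u_{i+1}\approx(3,2)$.

First consider replacing $X_i=\mathsf S$ by $\mathsf L$, which costs $c_1$ more. We have $\mathsf L(u_i)\approx(4,3)\ge\frac43(3,2)$. From (5.2) and $\ell_i<\gamma$,

$$\lambda c_1\ge\Psi(4,3)-\Psi(3,2)-O(\gamma)\ge\log_2\tfrac43-O(\gamma).\tag{5.6}$$

Next consider $X=X_{i-2}$. If $X=\mathsf S$, then $\sigma\le W_{i-2}<1/1.4$, which is impossible. So $X$ is $\mathsf L$ or $\mathsf{RCR}$, and $W_{i-2}\approx1/2$. If $X=\mathsf L$, then $\sigma\le W_{i-2}+Q_{i-2}$ gives $Q_{i-2}\approx1/2$, and we put $X^-=\mathsf S$. If $X=\mathsf{RCR}$, we put $X^-=\mathsf{RC}$.

In either case $t(X^-)=t(X)-c_1$ and $X^-(u_{i-2})\approx(1,\frac12)$. Two further steps $\mathsf S$ lead from $(1,\frac12)$ to $(\frac52,\frac32)$. Apply (5.2) to $X^-\mathsf{SS}$, and use $\ell_{i-2}+\ell_{i-1}+\ell_i<3\gamma$ and then (5.3). This gives

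$$\lambda c_1\le\Psi(3,2)-\Psi(\tfrac52,\tfrac32)+O(\gamma)\le\log_2\tfrac{14}{11}+O(\gamma).$$

Since $14/11<4/3$, this contradicts (5.6) for small $\gamma$. ■

Fix this $\gamma$. We can now prove the main result.

**Theorem 5.1**

Let order be measured on $D$. There is an absolute constant $c^*$ such that, for $c_0\ge c^*$ and every $c_1\ge0$,

$$E=\sup_w\frac{\log_2p_w}{t(w)+c_1},$$

where $w$ ranges over the words in $\mathsf C,\mathsf S,\mathsf R,\mathsf L$ with $p_w>1$. Reduced words give the same supremum.

**Proof**

Take $c^*=28/\gamma$. By (2.1) it suffices to show that $e(\varphi)\le\lambda$ for every $\varphi$. We write $[\,\cdot\,]$ for $1$ or $0$ according as the enclosed statement is true or false. Unless otherwise indicated, sums are over $1\le i<n$.

Let $a_i$ be the number of arithmetic operations in $X_i$. Thus $a_i=4$ if $k_i\le1$ and $a_i=2$ otherwise. Assign two of the four operations of each $\mathsf S$ to the following round, by putting

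$$\tilde a_i=2+2[k_i=1]+2[i\ge2,\ k_{i-1}=0].$$

Then $\tilde a_i\le6$ and $\sum a_i\le\sum\tilde a_i+2$.

Let $N$ be the number of arithmetic operations in the test run. For regular $i$ put

$$o_i=2+2[k_i=1,\ A_i>W_i]+2[i\text{ is tight}].$$

By Lemmas 4.5, 4.7, 4.8 and 5.1, a regular round $i$ contains at least

$$o_i-[i\text{ is short}]+[i+1\text{ is short}]$$

operations. The last two terms telescope over consecutive regular rounds. Each maximal sequence of regular rounds is preceded by an irregular one. Hence, if $I$ is the number of irregular rounds among $1,\dots,n-1$,

$$\sum_{i\text{ regular}}o_i\le N+I.\tag{5.7}$$

We next show that the losses cover $\tilde a_i-o_i$ in every regular round. If $k_i=0$, then $\tilde a_i=o_i$ by Lemma 5.1. If $k_i\ge1$, the difference can be positive only in the following four cases. In each we bound $u_{i+1}$ by (5.4) and apply (5.2) to a cheaper reduced word.

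*Case 1: $k_{i-1}\ge1$, $k_i=1$, $A_i\le W_i$.*

Here $\tilde a_i-o_i=2$ and $u_{i+1}\le(2W_i,W_i)=\mathsf{RC}(u_i)$. Since $t(\mathsf{RC})=t(\mathsf L)-2$, we get $\ell_i\ge2\lambda$.

*Case 2: $k_{i-1}=0$, $k_i=1$, $A_i\le W_i$.*

Here $\tilde a_i-o_i\le4$ and $u_{i+1}\le(2W_i,W_i)\le\mathsf{CRC}(u_{i-1})$. Since $t(\mathsf{CRC})=t(\mathsf{SL})-4$, we get $\ell_{i-1}+\ell_i\ge4\lambda$.

*Case 3: $k_{i-1}=0$, $k_i\ge2$.*

Here $\tilde a_i-o_i\le2$ and $u_{i+1}\le(2W_i,2W_i)\le\mathsf{CRCR}(u_{i-1})$. Since $t(\mathsf{CRCR})=t(\mathsf{SRCR})-2$, we get $\ell_{i-1}+\ell_i\ge2\lambda$.

*Case 4: $k_{i-1}=0$, $k_i=1$, $A_i>W_i$, and round $i$ is not tight.*

Here $\tilde a_i-o_i=2$. Put $\Delta=\Delta_{i-1}+\Delta_i$. From $W_i\le P_{i-1}+Q_{i-1}$ and the failure of (4.5),

$$P_i\le W_{i-1}+Q_{i-1}-\Delta,\qquad A_i\le W_{i-1}+2Q_{i-1}+\Delta.$$

Therefore

$$u_{i+1}\le(2P_i,A_i)\le\mathsf{CL}(u_{i-1})+(-2\Delta,\Delta).$$

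By (5.3), $\Psi(u_{i+1})\le\Psi(\mathsf{CL}(u_{i-1}))$. Since $t(\mathsf{CL})=t(\mathsf{SL})-2$, we get $\ell_{i-1}+\ell_i\ge2\lambda$.

No loss is used twice, because these cases have $k_i\ge1$ and use $\ell_{i-1}$ only when $k_{i-1}=0$. Every loss used is smaller than $\gamma$.

Let $J$ be the number of losses which are at least $\gamma$. Then $I\le4J+3$, and $28\le\gamma c_0\le\gamma/\lambda$. Combining the four cases with (5.7),

$$\sum a_i\le2+N+7I+\frac1\lambda\sum_{\ell_i<\gamma}\ell_i\le N+23+\frac1\lambda\sum\ell_i.$$

The evaluations in $X_i$ cost no more than those in round $i$. For $n\ge1$ it follows that

$$\Psi(u_n)=\Psi(u_1)+\lambda\sum t(X_i)-\sum\ell_i\le\Psi(u_1)+\lambda\big(\operatorname{cost}(\varphi)+23\big).$$

We have $u_1\le(2,2)$, and by Lemma 4.4 the output has accuracy at most $2W_n$. Lemma 4.1 now gives

$$\log_2p(\varphi)\le\lambda\operatorname{cost}(\varphi)+2+\lambda(c_1+23).$$

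This also holds for $n=0$, when the output has accuracy at most $2$.

Apply the inequality to the $k$-fold composition of $\varphi$. Its order is at least $p(\varphi)^k$ and its cost is at most $k\operatorname{cost}(\varphi)$. Letting $k\to\infty$ yields $e(\varphi)\le\lambda$. ■

We now evaluate the supremum, first for costly derivatives and then for cheap ones.

**Theorem 5.2**

Let order be measured on $D$. If $c_0$ exceeds an absolute constant and $c_1\ge c_0/2$, then $E$ is given by (1.2). With $\theta^*=\log_\tau\rho-2=0.6395\ldots$, the following hold in this range.

1. If $c_1\ge\theta^*(c_0+4)$, the secant method is optimal.
2. If $c_1\le\theta^*(c_0+4)$, the method which alternates $\mathsf S$ and $\mathsf L$ is optimal.

**Proof**

Let $\lambda_0$ be the right side of (1.2). The maps $\mathsf S$ and $\mathsf{SL}$ have largest eigenvalues $\tau$ and $\rho$. Applying (2.1) to their powers gives $E\ge\lambda_0$.

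For the converse put $s=2^{\lambda_0t(\mathsf S)}$ and $l=\rho/s$. Then $2^{\lambda_0t(\mathsf L)}\ge l$ and $2^{\lambda_0c_1}\ge l/s$. Since $\rho^{2/5}<1.663$, for large $c_0$ we have

$$\tau\le s\le1.67,\qquad l>2.132.$$

Define

$$g(P,Q)=P+Q/\rho,\qquad\Phi(u)=\max\big(g(u),\ g(\mathsf S(u))/s\big).$$

Every block preserves the range $1/2\le r\le1$ of the ratio $r=Q/P$. In this range, direct calculation with $\rho^2=3\rho+2$ gives

$$g(\mathsf S(\mathsf S(u)))=g(\mathsf S(u))+g(u),\qquad g(\mathsf S(\mathsf L(u)))=\rho\,g(u),\qquad g(\mathsf L(u))\le2.124\,g(u).$$

Since $s+1\le s^2$, and since $\Phi(\mathsf R(u))=(2+1/\rho)P/s$, we obtain

$$\Phi(\mathsf S(u))\le s\,\Phi(u),\qquad\Phi(\mathsf L(u))=l\,g(u),\qquad\Phi(\mathsf R(u))\le(2/s)\,g(u).$$

We examine for each block $w$ the inequality

$$\Phi(w(u))\le2^{\lambda_0t(w)}\Phi(u).\tag{5.8}$$

Say that it holds *with a margin* if it remains true when the right side is multiplied by some absolute constant less than $1$. Note that $\lambda_0\to0$ as $c_0\to\infty$, and that $\mathsf C(u)\le\mathsf S(u)$.

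- For $\mathsf S$ and $\mathsf L$, (5.8) holds. For $\mathsf L$ it holds with a margin when $r\ge0.8$, since then $g(\mathsf S(u))\ge1.699\,g(u)$.
- For blocks containing $\mathsf R$, it holds with a margin when $c_0$ is large. Indeed $2<2.132<l$, and replacing each $\mathsf C$ by $\mathsf S$ changes the cost by at most $4$.
- For $\mathsf{CL}$ we have
$$\Phi(\mathsf{CL}(u))\le\max\big(2.124\,g(\mathsf S(u)),\ l\,g(\mathsf C(u))\big)\le ls\,\Phi(u).$$
If $r\le0.9$, the last inequality has a margin, so (5.8) holds for large $c_0$. If $r>0.9$, then (5.8) fails by a factor of at most $2^{2\lambda_0}$.

A block which ends with $r>0.9$ is $\mathsf R$, $\mathsf{CR}$, or an $\mathsf L$ begun with $r>0.8$. For large $c_0$ its margin absorbs the failure of a following $\mathsf{CL}$. Hence $p_w\le C\,2^{\lambda_0t(w)}$ for all reduced $w$, with $C$ independent of $w$.

Apply this to $(w\mathsf R)^k$, for which the order is $p_w^k$ and the cost is $k(t(w)+c_1)$. Letting $k\to\infty$ gives $\lambda\le\lambda_0$, and Theorem 5.1 gives (1.2). Comparing its two terms proves the remaining assertions. ■

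Some lower bound on $c_0$ is necessary here. Powers of $\mathsf{CS}$ have limiting efficiency $\log_2(1+\sqrt2)/(2c_0+6)$, which exceeds that of the secant method for $c_0\le7$.

**Theorem 5.3**

Let order be measured on $D$, and let $c_0\ge\max(c^*,4)$.

1. If $c_1\le2\log_2c_0-6$, then $E=1/(c_0+c_1+2)$, so Newton iteration is optimal.
2. If $c_1\ge2\log_2c_0+4$, then $E>1/(c_0+c_1+2)$.

**Proof**

Put $T=c_0+c_1+2$.

1. Apply a reduced word $w$ to $(1,1)$. The *excess* of a step is its cost minus $T$ times the binary logarithm of the factor by which it multiplies $P$. By Theorem 5.1 it suffices to show that the total excess is at least $-c_1$.

Let $\omega=1-Q/P$ before the step. The excess of $\mathsf R$ is $c_1$, and that of $\mathsf L$ is $2$. The excess of $\mathsf C$ or $\mathsf S$ is at least

$$-c_1-T\log_2(1-\omega/2)\ge-c_1+c_0\omega/2.$$

Cut the word after each $\mathsf C$ and each $\mathsf S$. The first piece has excess at least $-c_1$. A piece containing $\mathsf R$ has nonnegative excess, and so does a final piece without $\mathsf C$ or $\mathsf S$.

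Any other piece consists of $k\ge0$ steps $\mathsf L$ followed by $\mathsf C$ or $\mathsf S$. It begins with $\omega\ge1/3$. This is because $\omega\ge1/2$ after $\mathsf C$, while a reduced word applies $\mathsf S$ only when $Q/P\ge1/2$. Each $\mathsf L$ halves $\omega$. With $q=c_02^{-k}$, the excess of the piece is therefore at least

$$2k-c_1+q/6=2\log_2c_0-c_1+(q/6-2\log_2q).$$

The last bracket is smallest at $q=12/\ln2$, where it exceeds $-6$. So the excess is nonnegative.

2. Let $k=\lceil\log_2c_0\rceil$ and $w=\mathsf C\mathsf L^k\mathsf C$. Then

$$p_w=2^{k+2}-1,\qquad t(w)+c_1=(k+2)T+2k-c_1.$$

Also $\log_2p_w\ge k+2-2^{-k-1}\ge k+2-1/(2c_0)$. By (2.1), $E>1/T$ provided that

$$c_1\left(1-\frac1{2c_0}\right)>2k+\frac12+\frac1{c_0}.$$

For $c_0\ge4$ and $c_1\ge2\log_2c_0+4$, the left side is at least $2\log_2c_0+3$ and the right side is smaller. ■
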